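# Inner Product Sampling Sketches That Extend to Any Number of Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daliri et al. (VLDB 2024) proved that Priority Sampling with $m$ entries per vector estimates $\langle a,b\rangle$ without bias and with variance at most $\Gamma/(m-1)$, where $\Gamma$ measures the overlap of the two supports. We strengthen this theorem in two steps. First, we lower the bound to $(1+o(1))(\Gamma-2\langle a,b\rangle^2)/m$, with a fixed sketch size and linear expected sketching time. Up to the $1+o(1)$ factor, no sampling sketch satisfies a smaller bound of this form. Second, we show that the subtracted term allows the estimator to be nested without loss. This extends the theorem from two vectors to every equi-join, cyclic or not. For join graphs of bounded degree, neither the sketch size nor the relative variance bound grows with the number of tables. For acyclic joins, the expected size is linear in the degree.

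## 1 Introduction

An inner product sketch compresses vectors $a,b\in\mathbb R^n$ separately, using a common random seed, so that $\langle a,b\rangle$ can be estimated afterwards. A central application is join size estimation: if $a$ and $b$ count the keys in two tables, their inner product is the size of the join.

Many queries join more than two tables. We describe a query by a *join graph* with $K$ edges and no isolated vertices. Each edge $e$ carries a key $x_e\in[n]$. Each vertex $v$ holds a table $R_v$, which is a real array indexed by $x_v=(x_e)_{e\ni v}$. Its non-zero entries are its *rows*. The goal is to estimate
$$Q=\sum_{x\in[n]^K}\ \prod_v R_v(x_v)\tag{1}$$
from separately computed sketches of the tables. The inner product is the case $K=1$. Throughout, $\|\cdot\|$ is the Euclidean norm of the entries, and inputs are assumed non-zero.

### 1.1 Prior Work

**Sampling for Two Vectors.** Let $I=\{i:a_ib_i\neq0\}$ and
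$$\Gamma=\|a_I\|^2\|b\|^2+\|a\|^2\|b_I\|^2 .$$
Bessa et al. [2] used Weighted MinHash to obtain error $O(\sqrt{\Gamma/m})$ from $m$ samples. Daliri, Freire, Musco, Santos and Zhang [9, Theorem 3] proved that Priority Sampling, which stores at most $m$ entries, gives an unbiased estimate $W$ with
$$\operatorname{Var}[W]\le\frac{\Gamma}{m-1}\le\frac{2}{m-1}\max\left(\|a_I\|^2\|b\|^2,\ \|a\|^2\|b_I\|^2\right).\tag{2}$$
Their theorem states the second bound, and their proof gives the first. The result was later extended to products of two matrices [8].

**Linear Sketches for Joins.** Dobra et al. [10] extended the AMS join size sketch [1] to acyclic joins. For sketches of this type with $m$ counters, the variance bound is $3^K\prod_v\|R_v\|^2/m$ [13]. Heddes et al. [14] handle cyclic graphs with exponential dependence on $K$, and acyclic graphs with polynomial dependence. These bounds do not improve when few rows take part in the join.

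**Limitations of the Two-Vector Bound.** One could apply (2) to one edge at a time. However, for unit vectors it bounds the second moment only by $1+2/(m-1)$, and nesting raises this to the power $K$. Keeping the product bounded requires about $K$ samples per edge, and hence about $K^r$ rows from a table of degree $r$.

### 1.2 Our Contributions

**Methods and Theory.** Our first method, *Residual Sampling*, replaces $\Gamma$ in (2) by $\Gamma-2\langle a,b\rangle^2$ with the same leading constant (Theorem 1). A version with only 21 samples has second moment at most $\Gamma/2$, which is at most $1$ for unit vectors. Our second method, *Harmonic Sampling*, has random size but lets one side store less if the other stores more (Theorem 6).

Nesting either method gives our main result (Theorem 7). For every join, averaging $t$ copies gives an unbiased estimate with
$$\operatorname{Var}[W]\le\frac1t\Big(\omega\prod_v\|R_v\|^2-Q^2\Big).\tag{3}$$
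Here $\omega\le1$ is an overlap parameter defined in Section 4. For two unit vectors treated symmetrically, $\omega=\Gamma/2$. For an acyclic join, $\omega$ is at most the largest fraction of any table's squared norm that takes part in the join.

| Method | Query | Size per table | Variance bound |
|---|---|---|---|
| AMS, CountSketch [10, 13] | acyclic join | $m$ | $3^K/m$ |
| Priority Sampling [9] | two vectors | $m$ | $2\omega/(m-1)$ |
| **Theorem 1** | two vectors | $m$ | $(2+o(1))(\omega-Q^2)/m$ |
| **Theorem 7(a)** | any join | $21^\Delta t$ | $(\omega-Q^2)/t$ |
| **Theorem 7(b)** | acyclic join | $90\Delta t$, expected | $(\omega-Q^2)/t$ |

*Table 1: Guarantees for inputs of unit norm. Size counts counters or rows, and $\Delta\ge2$ bounds the degree of the join graph.*

For two vectors, the worst-case constant in (2) cannot be improved asymptotically by sampling (Theorem 9). Our gain there is the subtracted term, and when that term is negligible, our $1+o(1)$ factor makes the bound slightly weaker than (2). The larger gain is for joins, where the dependence on $K$ disappears.

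**Our Approach.** The variance must vanish at $a=b$, and must grow only quadratically when the entries are perturbed by small relative amounts. Using the known norms as a control variate is the natural way to get the first property. The second is harder, because a relative perturbation of size $\delta$ puts a $\delta$ fraction of the samples in only one sketch. We design a control variate that gives such samples weight zero unless the two squared entries differ by a factor of more than three. It can be evaluated without knowing the smaller entry.

**Paper Roadmap.** Sections 2 and 3 present the two samplers. Section 4 applies them to joins, and Section 5 proves the lower bound. Section 6 credits the techniques we build on. As in [9], we assume ideal shared randomness and exact real arithmetic.

## 2 Residual Sampling

We solve a slightly more general problem, which is needed for nesting. Two sides hold probability vectors $p$ and $q$. Let $I=\{i:p_iq_i>0\}$ and
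$$\mu_i=\min(p_i,q_i),\qquad \nu_i=\max(p_i,q_i),\qquad M_i=(p_i+q_i)/2 .$$
Real numbers $(w_i)_{i\in I}$ are supplied at estimation time. Put $z_i=\sqrt{p_iq_i}\,w_i$ on $I$ and $z_i=0$ elsewhere. Define
$$\rho=\sum_i z_i,\qquad V=\sum_{i\in I}M_iw_i^2-\rho^2 .$$
The task is to estimate $\rho$.

For inner products, take $p_i=a_i^2/\|a\|^2$, $q_i=b_i^2/\|b\|^2$ and $w_i=\operatorname{sign}(a_ib_i)$. Then
$$\|a\|\|b\|\,\rho=\langle a,b\rangle,\qquad 2\|a\|^2\|b\|^2\,V=\Gamma-2\langle a,b\rangle^2.\tag{4}$$

**Sketching.** The seed defines a unit-intensity Poisson process of *darts* $(i,u,s)\in[n]\times(0,\infty)^2$. We call $i$ the key, $u$ the height and $s$ the time. A dart *hits* $p$ if $u<p_i$. The times of the darts that hit $p$ form a Poisson process of rate one.

> **Algorithm 1: $k$-sample of $p$**
> 1. Find the $k+1$ earliest darts that hit $p$.
> 2. Store the keys of the first $k$, together with their entries.
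> 3. Store the time $T_p$ of the last one.

For $m\ge9$, the sketch of $a$ consists of $\|a\|$ and three samples, taken with independent dart processes. Their sizes are $2$, $k_1=\lceil\sqrt m\,\rceil$ and $k_2=m-2-k_1$. Every vector is sketched in the same way.

**Estimation.** Given $k$-samples of $p$ and $q$ from the same process, let $T=\min(T_p,T_q)$. A dart is *visible* if it hits $p$ or $q$ and its time is less than $T$. From the samples and the seed, we can regenerate the visible darts and tell which sides each one hits. If a dart hits both sides, we know $p_i$ and $q_i$. If it hits only one, we know $\nu_i$, and we know that $\mu_i\le u$.

Let $P_i=\min(M_i,2\mu_i)$. The following two functions can therefore be evaluated on every visible dart:
$$f(i,u)=\begin{cases}z_i/\mu_i& u<\mu_i,\\ 0&\text{otherwise,}\end{cases}\qquad
\varphi(i,u)=\begin{cases}P_i/\mu_i&u<\mu_i,\\ 3/2&\mu_i\le u<\nu_i/3,\\ 0&\text{otherwise.}\end{cases}$$
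To *refine* an estimate $\lambda$ is to replace it by
$$\lambda'=\lambda+\frac1T\sum_{(i,u,s)\text{ visible}}\big(f(i,u)-\lambda\,\varphi(i,u)\big).\tag{5}$$

> **Algorithm 2: Inner product estimator**
> 1. Using the 2-samples, examine the two earliest darts that hit $p$ or $q$. Both are visible.
> 2. If either hits both sides, let $i$ be the key of the first that does, and set $\lambda_0=z_i/M_i$. Otherwise set $\lambda_0=0$.
> 3. Refine $\lambda_0$ with the $k_1$-samples to get $\lambda_1$.
> 4. Refine $\lambda_1$ with the $k_2$-samples to get $\lambda_2$.
> 5. Return $W=\|a\|\|b\|\lambda_2$.

**Theoretical Guarantees.**

**Theorem 1.** *For all $a,b\in\mathbb R^n$ and $m\ge9$, each sketch contains at most $m$ index/value pairs and four other numbers. Algorithm 2 satisfies $\mathbb E[W]=\langle a,b\rangle$ and*
$$\operatorname{Var}[W]\le\frac{1+O(m^{-1/2})}{m}\Big(\|a_I\|^2\|b\|^2+\|a\|^2\|b_I\|^2-2\langle a,b\rangle^2\Big),$$
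*where the implied constant is absolute.*

The proof uses three lemmas. Write $\int g=\sum_i\int_0^\infty g(i,u)\,du$. For $k\ge3$, put
$$\eta_k=\frac{1+(k-2)^{-1/2}}{k-1}.$$

**Lemma 2.** *Let $g(i,u)$ be bounded and vanish for $u\ge\nu_i$. For $k$-samples with $k\geq 3$, the sum $X=T^{-1}\sum_{\text{visible}}g(i,u)$ satisfies $\mathbb E[X]=\int g$ and $\operatorname{Var}[X]\le\eta_k\int g^2$.*

*Proof.* We use the Mecke equation [17, Chapter 4]. For a Poisson process $\Pi$ of unit intensity, it states that
$$\mathbb E\sum_{y_1,\dots,y_c\in\Pi\text{ distinct}}h(y_1,\dots,y_c,\Pi)=\int\mathbb E\,h\big(y_1,\dots,y_c,\Pi\cup\{y_1,\dots,y_c\}\big)\,dy_1\cdots dy_c$$
when $h$ is non-negative or integrable. Running the calculation below with $|g|$ verifies integrability.

Fix the keys and heights of one or two darts to be inserted. If $j$ of them hit a given side, take that side's $(k+1-j)$-th hit time in the original process. Let $T^*$ be the smaller of these two times. It does not depend on the times of the inserted darts.

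The inserted darts are all visible exactly when all their times are less than $T^*$, and in that case the new value of $T$ is $T^*$. Indeed, either condition implies that, on each side, the old $(k+1-j)$-th hit becomes the new $(k+1)$-th hit.

Integrating over the time of an inserted dart thus contributes a factor $T^*$. With one inserted dart, this cancels $1/T$ and gives $\mathbb E[X]=\int g$. In $X^2$, the terms from two distinct darts contribute $(\int g)^2$ in the same way. The diagonal terms remain, so
$$\operatorname{Var}[X]=\int g^2\,\mathbb E[1/T^*],$$
where $T^*$ refers to one inserted dart.

Let $G$ and $G'$ be the $k$-th hit times of the two sides. Then $1/T^*\le\max(1/G,1/G')$. Both times have the Gamma$(k,1)$ distribution, so their reciprocals have mean $1/(k-1)$ and standard deviation $1/((k-1)\sqrt{k-2})$. The identity $\max(x,y)=(x+y+|x-y|)/2$ shows that the expected maximum is at most the mean plus the standard deviation. This sum is $\eta_k$. ∎

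**Lemma 3.** *If $\lambda$ has finite second moment and is independent of the darts used in (5), then $\mathbb E[\lambda']=\rho$ and*
$$\operatorname{Var}[\lambda']\le2\eta_k\left(V+\mathbb E[(\lambda-\rho)^2]\right).$$

*Proof.* We have $\int f=\rho$. We claim that $\int_0^\infty\varphi(i,u)\,du=M_i$. If $\nu_i\le3\mu_i$, the middle case in the definition of $\varphi$ is empty and $P_i=M_i$. Otherwise the integral is $2\mu_i+\frac32(\nu_i/3-\mu_i)=M_i$. Hence $\int\varphi=1$.

Apply Lemma 2 to $g=f-\lambda\varphi$, conditionally on $\lambda$. It gives $\mathbb E[\lambda'\mid\lambda]=\rho$. Since $0\le\varphi\le2$, and $f$ vanishes wherever $\varphi$ does,
$$\int g^2\le2\int_{\varphi>0}\frac{(f-\lambda\varphi)^2}{\varphi}=2\Big(\sum_{i\in I}\frac{z_i^2}{P_i}-2\lambda\rho+\lambda^2\Big).$$
The harmonic mean $p_iq_i/M_i$ is at most both $M_i$ and $2\mu_i$, so it is at most $P_i$. Thus $z_i^2/P_i\le M_iw_i^2$, and
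$$\int g^2\le2\left(V+(\lambda-\rho)^2\right).$$
The conditional mean is constant, so averaging the conditional variance over $\lambda$ completes the proof. ∎

The initial estimate may be biased. We only need its mean squared error to be $O(V)$.

**Lemma 4.** $\mathbb E[(\lambda_0-\rho)^2]\le6V$.

*Proof.* Discard keys with $M_i=0$. Let $d=\frac12\sum_i|p_i-q_i|$ and $A=\sum_{i\in I}M_iw_i^2$. By Cauchy–Schwarz and $\sum_i M_i=1$,
$$\sum_i\frac{p_iq_i}{M_i}=1-\sum_i\frac{(p_i-q_i)^2}{4M_i}\le1-d^2 .$$
A second application of Cauchy–Schwarz gives $\rho^2\le(1-d^2)A$. Therefore
$$d^2\rho^2\le d^2A\le A-\rho^2=V.\tag{6}$$

The key/height pairs of the two examined darts are independent and uniform on the region $\{u<\nu_i\}$, which has area $1+d$. The part of this region that hits only one side has area $2d$. So the probability that neither dart hits both sides is at most $4d^2$. The probability that $\lambda_0$ is computed from key $i$ is at most $2\mu_i\le2M_i$. Hence
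$$\mathbb E[(\lambda_0-\rho)^2]\le2\sum_iM_i\Big(\frac{z_i}{M_i}-\rho\Big)^2+4d^2\rho^2=2\Big(\sum_i\frac{z_i^2}{M_i}-\rho^2\Big)+4d^2\rho^2 .$$
The first term is at most $2V$ because $p_iq_i\le M_i^2$. The second is at most $4V$ by (6). ∎

*Proof of Theorem 1.* The size bound holds by construction. By Lemmas 3 and 4, $\lambda_1$ is unbiased with variance at most $14\eta_{k_1}V$. By Lemma 3 again, $\lambda_2$ is unbiased and
$$\operatorname{Var}[\lambda_2]\le2\eta_{k_2}(1+14\eta_{k_1})V .$$
Here $\eta_{k_1}=O(m^{-1/2})$ and $\eta_{k_2}=(1+O(m^{-1/2}))/m$. The theorem follows from (4). ∎

**Contractive Samplers.** We now isolate the property needed for joins. Suppose each side selects a list of keys, using only its own distribution and the seed. From the stored information, the estimator computes weights $(\xi_i)_{i\in I}$, with $\xi_i=0$ unless $i$ is in both lists.

Assign the two sides positive *shares* $\theta_1$ and $\theta_2$ that sum to one. We call the sampler *contractive* for these shares if, for all $p$, $q$ and all real $w$,
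$$\mathbb E[\xi_i]=1\ \ (i\in I),\qquad \mathbb E\Big[\Big(\sum_{i\in I}\xi_i\sqrt{p_iq_i}\,w_i\Big)^2\Big]\le\sum_{i\in I}(\theta_2p_i+\theta_1q_i)\,w_i^2.\tag{7}$$

**Corollary 5.** *There is a contractive sampler for the shares $(\frac12,\frac12)$ whose lists always have at most 21 keys.*

*Proof.* Compute $\lambda_0$ and refine it once with $k=19$. Both steps are linear in $z$ and use $z_i$ only for keys stored by both sides. So the result has the form $\sum_i\xi_iz_i$, with weights that do not depend on $w$. It is unbiased for every $w$, which gives $\mathbb E[\xi_i]=1$. Since $14\eta_{19}=14(1+17^{-1/2})/18<1$, its variance is at most $V$. Adding $\rho^2$ gives (7). ∎

**Implementation.** A $k$-sample of a vector with $N$ non-zeros takes $O(N+k)$ expected time. Following the idea of [5], divide each key's heights into the strips $(0,1/k]$, $(1/k,2/k]$, $(2/k,4/k]$, and so on. Generate the darts of each strip in time order from a separate seed.

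The strips that meet $\{u<p_i\}$ number $O(N+k)$ over all keys, and their total width is at most $N/k+2$. Start with time horizon $k$, double it until $k+1$ hits are found, and finish with linear-time selection. The final horizon is a stopping time with mean $O(k)$, so the expected number of darts generated is $O(N+k)$. Sketching therefore takes $O(N+m)$ expected time. Regenerating the darts of the stored keys for estimation takes $O(m)$ expected time.

## 3 Harmonic Sampling

When samplers are nested, their list sizes multiply across the edges of a table. A table of high degree therefore needs lists of size close to one. Our second sampler allows this by moving the cost to the other side.

**Sketching.** Fix shares $\theta_1,\theta_2$. The seed defines independent dart processes $\Pi_1$ and $\Pi_2$ with intensities $\theta_1$ and $\theta_2$. Let
$$Z(s)=(1-e^{-s})^{-1/2}-1 .$$

> **Algorithm 3: Harmonic Sampling, side 1**
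> 1. Keep the earliest dart of $\Pi_1$ that hits $p$. Call it the *stopping dart*, and let $T_1$ be its time.
> 2. Keep every dart $(i,u,s)$ of $\Pi_2$ with $s<T_1$ and $u<p_i\,(1+Z(s)/\theta_1)$.
> 3. Store $p_i$ with each kept dart.

Side 2 does the same with $q$, exchanging the subscripts 1 and 2.

**Estimation.** Take the earlier of the two stopping darts, and let $i$ be its key. If both sides kept this dart, we say that $i$ is *selected* and set $\xi_i=\theta_1/p_i+\theta_2/q_i$. All other weights are zero.

**Theoretical Guarantees.**

**Theorem 6.** *Harmonic Sampling is contractive, with equality in (7), and at most one weight is non-zero. A side with share $\theta$ keeps at most $c(\theta)=(3-2\theta)/\theta$ darts in expectation.*

*Proof.* The darts of $\Pi_1$ that hit $p$ and the darts of $\Pi_2$ that hit $q$ arrive at total rate one. So the time $S$ of the earlier stopping dart is exponential with mean one, and is independent of that dart's process, key and height. With probability $\theta_1p_i$, the dart comes from $\Pi_1$ and has key $i$. Its height is then uniform on $(0,p_i)$. The analogous statement holds for $\Pi_2$.

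This dart always precedes the other side's stopping dart, so only the height condition in step 2 matters. Writing $Z=Z(S)$, we get
$$\Pr[i\text{ selected}]=\theta_1\,\mathbb E\min\big(p_i,\ q_i(1+Z/\theta_2)\big)+\theta_2\,\mathbb E\min\big(q_i,\ p_i(1+Z/\theta_1)\big).$$
Since $1-e^{-S}$ is uniform on $(0,1)$, we have $\Pr[Z>y]=(1+y)^{-2}$. Thus $\mathbb E\min(y,Z)=y/(1+y)$ for $y\ge0$.

Let $i\in I$. By symmetry, assume $p_i=(1+r)q_i$ with $r\ge0$. The second minimum then equals $q_i$, and
$$\Pr[i\text{ selected}]=\theta_1q_i\Big(1+\frac r{1+\theta_2r}\Big)+\theta_2q_i=\frac{q_i(1+r)}{1+\theta_2r}=\frac{p_iq_i}{\theta_2p_i+\theta_1q_i}.$$
The weight of a selected key is the reciprocal of this probability. Hence $\mathbb E[\xi_i]=1$ and $p_iq_i\,\mathbb E[\xi_i^2]=\theta_2p_i+\theta_1q_i$. At most one key is selected, so there are no cross terms and (7) holds with equality.

Finally, $T_1$ is exponential with rate $\theta_1$ and independent of $\Pi_2$. The expected number of darts kept by side 1 is therefore
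$$1+\theta_2\int_0^\infty e^{-\theta_1s}\Big(1+\frac{Z(s)}{\theta_1}\Big)ds\ \le\ \frac1{\theta_1}+\frac{\theta_2}{\theta_1}\int_0^\infty Z(s)\,ds .$$
Substituting $y=1-e^{-s}$, the last integral is $\int_0^1 \frac{dy}{\sqrt y\,(1+\sqrt y)}=2\ln2<2$. The total is at most $(1+2\theta_2)/\theta_1=c(\theta_1)$. ∎

## 4 Multi-Way Join Estimation

**Problem Statement.** Every equi-join can be written in the form (1). Give each pair of compared tables one edge, whose key consists of the columns being compared. A column used by several edges is copied. Rows that agree on all keys are merged by adding their values. For join sizes, every original row has value one, and $\|R_v\|^2$ is the table's self-join size on its join columns. For an acyclic query, we take the graph to be a join tree.

Let $J$ be the set of assignments $x$ whose term in (1) is non-zero. Let $R_v^J$ be the restriction of $R_v$ to the rows $\{x_v:x\in J\}$. For two vectors, these restrictions are $a_I$ and $b_I$.

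Fix an order $e_1,\dots,e_K$ of the edges, and fix shares for the two ends of each edge. A *prefix* $y$ assigns keys to an initial segment of the edges. Let $F_v(y)$ be the sum of squares of the rows of $R_v$ that agree with $y$. The prefix is *live* if $F_v(y)>0$ for every $v$. The live prefixes of length $K$ are exactly the elements of $J$.

If $y$ is live and the next edge joins $v_1$ to $v_2$, define the probability vectors
$$p^y_i=\frac{F_{v_1}(y,i)}{F_{v_1}(y)},\qquad q^y_i=\frac{F_{v_2}(y,i)}{F_{v_2}(y)} .$$
Each depends only on its own table and on the keys that $y$ assigns to that table's edges. Let $I_y$ be their common support. The extension $(y,i)$ is live exactly when $i\in I_y$.

**The Overlap Parameter.** Consider a random walk that starts from the empty prefix. At a live prefix $y$, let $\theta_1,\theta_2$ be the shares of $v_1,v_2$ on the next edge. With probability $\theta_2$, table $v_1$ draws the next key from $p^y$. Otherwise, table $v_2$ draws it from $q^y$. The walk fails if the new prefix is not live. Define
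$$\omega=\Pr[\text{the walk reaches }J].$$
For one edge with equal shares, $\omega\|a\|^2\|b\|^2=\Gamma/2$. If $p^y$ and $q^y$ always put mass at most $\gamma$ on $I_y$, then $\omega\le\gamma^K$.

**Sketching.** Give each edge a contractive sampler for its shares, with independent seeds for different edges.

> **Algorithm 4: One copy of the sketch of $R_v$**
> 1. Arrange the rows in a trie whose levels are the edges at $v$, in the fixed order.
> 2. Start at the root. Form the distribution on the children that is proportional to the sum of squares below each child.
> 3. Apply the sampler of the current edge to this distribution, and store its output.
> 4. Repeat steps 2–4 at every listed child. At a leaf, store the row.

All nodes at a given level use the seed of that level's edge. The full sketch consists of $t$ independent copies and the number $\|R_v\|$.

**Estimation.** For one copy, let $\xi^y$ be the weights of the next edge's sampler on the pair $(p^y,q^y)$. Define
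$$Y(x)=\operatorname{sign}\prod_vR_v(x_v)\quad(x\in J),\qquad Y(y)=\sum_{i\in I_y}\xi^y_i\sqrt{p^y_iq^y_i}\ Y(y,i)\tag{8}$$
for shorter live prefixes $y$. A key with non-zero weight is listed by both tables on its edge. So evaluating $Y(\empt)$ from the top visits only stored nodes. The estimate $W$ is $\prod_v\|R_v\|$ times the average of $Y(\emptyset)$ over the $t$ copies.

**Theoretical Guarantees.**

**Theorem 7 (Main result).** *For every join graph, all real tables and every $t\ge1$, the estimate satisfies $\mathbb E[W]=Q$ and*
$$\operatorname{Var}[W]\le\frac1t\Big(\omega\prod_v\|R_v\|^2-Q^2\Big).$$
*If the graph is a tree, then $\omega\le\max_v\|R^J_v\|^2/\|R_v\|^2$. The samplers can be chosen to meet either of the following size bounds.*

*(a) With equal shares, table $v$ always stores at most $21^{\deg v}\,t$ rows.*

*(b) Suppose all degrees are at most $\Delta$, where $\Delta\ge2$, and the edges can be oriented with out-degree at most $D$. For suitable shares, each table stores at most $30(3\Delta)^D\,t$ rows in expectation, and $W$ is computed with $O(Kt)$ list lookups.*

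Trees and cycles have $D=1$. Chebyshev's inequality gives the direct generalization of the error guarantee of [9].

**Corollary 8.** *For an acyclic join of any number of tables, sketches with $O(\Delta/(\epsilon^2\delta))$ expected rows per table satisfy, with probability at least $1-\delta$,*
$$|W-Q|\le\epsilon\,\max_v\Big(\|R_v^J\|\prod_{v'\ne v}\|R_{v'}\|\Big).$$

*Proof of Theorem 7.* Scale every table to unit norm. Since the copies are independent, it suffices to treat $t=1$.

*Expectation.* For $x\in J$, the conditional probabilities of table $v$ along $x$ telescope to $R_v(x_v)^2$. Writing $x_{<j}$ for the first $j-1$ keys, we can expand (8) as
$$Y(\emptyset)=\sum_{x\in J}\Big(\prod_vR_v(x_v)\Big)\prod_{j=1}^K\xi^{x_{<j}}_{x_{e_j}} .$$
For fixed $x$, the $K$ weights use independent seeds and each has mean one. Thus $\mathbb E[Y(\emptyset)]=Q$.

*Variance.* Let $\omega(y)$ be the probability that the walk reaches $J$ from a live prefix $y$. We show by backward induction that $\mathbb E[Y(y)^2]\le\omega(y)$. Both sides equal one on $J$.

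For a shorter prefix, the values $Y(y,i)$ depend only on the seeds of the edges after the next one. They may be correlated with one another, but they are jointly independent of $\xi^y$. Condition on them and apply (7) with $w_i=Y(y,i)$. Taking expectations gives
$$\mathbb E[Y(y)^2]\le\sum_{i\in I_y}(\theta_2p^y_i+\theta_1q^y_i)\,\mathbb E[Y(y,i)^2]\le\sum_{i\in I_y}(\theta_2p^y_i+\theta_1q^y_i)\,\omega(y,i)=\omega(y).$$
Hence $\operatorname{Var}[Y(\emptyset)]\le\omega-Q^2$.

*Trees.* Decide in advance which endpoint draws the key of each edge, and condition on these choices. Direct every edge toward its drawing endpoint. A tree has no directed cycle, so some table $v$ draws the keys of all its edges.

Fix a row $r$ of that table. In the probability of any successful walk with $x_v=r$, the factors for the edges at $v$ multiply to $R_v(r)^2$. Summing the other factors over their keys, from the last edge to the first, gives at most one. A successful walk must use a row of $R_v^J$. So the conditional success probability is at most $\|R_v^J\|^2$, and averaging over the choices proves the bound on $\omega$.

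*Size.* Part (a) follows by using Corollary 5 at each of the $\deg v$ levels.

For part (b), use Theorem 6. Give the tail of every edge the share $1/\Delta$ and its head the share $1-1/\Delta$. The set of nodes reached at a level is independent of that level's seed, so the bounds on expected list sizes multiply. The expected number of stored rows is at most
$$c(1/\Delta)^D\,c(1-1/\Delta)^\Delta\le(3\Delta)^D\Big(\frac{1+2/\Delta}{1-1/\Delta}\Big)^\Delta\le4e^2(3\Delta)^D<30(3\Delta)^D .$$
Each sum in (8) has at most one non-zero term, so evaluation follows a single path of length at most $K$. ∎

**Query-Time Predicates.** The sketches also support a selection predicate chosen after sketching, provided it is independent of the seed. Set $Y(x)=0$ when $x$ fails the predicate. The same induction proves (3) for the filtered sum, with $\omega$ replaced by the probability that the walk succeeds and passes the predicate.

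**Implementation.** The number of words stored by table $v$ is $O(\deg v)$ times the stated bound on its rows. In part (a), a table with $N$ rows is sketched in $O(tN\deg v)$ expected time. Evaluating (8) directly in part (a) can take time exponential in $K$. Part (b) avoids this on every graph.

## 5 A Lower Bound for Sampling

By a *sampling sketch of size $m$*, we mean one that selects at most $m$ keys in expectation from the support of its vector, and whose estimate is zero whenever the two selected sets are disjoint. It may store any other information. This class includes Residual Sampling and both methods of [9].

**Theorem 9.** *Fix $m$ and constants $c_1,c_2$. Suppose that in every dimension, some unbiased sampling sketch of size $m$ satisfies*
$$\operatorname{Var}[W]\le\frac{c_1\Gamma-c_2\langle a,b\rangle^2}{m}\qquad\text{for all }a,b .$$
*Then $c_1\ge1$ and $c_2\le2c_1$. In particular, this bound is at least $(\Gamma-2\langle a,b\rangle^2)/m$ on every pair.*

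*Proof.* Taking $a=b$ shows that $c_2\le2c_1$. Cauchy–Schwarz gives $\Gamma\ge2\langle a,b\rangle^2$, so the final claim follows once we prove $c_1\ge1$.

Let $L$ be a large integer. Consider a non-negative unit vector with levels $j=1,\dots,L$, where level $j$ has $L^j$ entries whose squares equal $L^{-j-1}$. Place the entries at uniformly random keys in a sufficiently large dimension. The expected numbers of selected keys in the levels sum to at most $m$. So some level $j\ge2$ contributes at most $m/(L-1)$.

Draw $(a,b)$ uniformly from the pairs of placements whose supports share exactly two keys, arranged as follows. The first is in level $j$ of $a$ and level $j-1$ of $b$. The second is in level $j$ of $b$ and level $j-1$ of $a$.

By symmetry, $a$ is a uniform placement, and given $a$, the first key is uniform in its level $j$. The same holds for $b$ and the second key. The selected sets therefore intersect with probability at most
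$$\pi=\frac{2m}{(L-1)L^j}.$$
Fix a pair for which the probability over the seed is at most $\pi$. For this pair,
$$\langle a,b\rangle^2=4L^{-2j-1},\qquad\Gamma=2(L+1)L^{-j-1}.$$
Since $W$ is unbiased and $\Pr[W\ne0]\le\pi$, Cauchy–Schwarz gives
$$\mathbb E[W^2]\ge\frac{\langle a,b\rangle^2}{\pi}=\frac{L-1}{L+1}\cdot\frac{\Gamma}{m}.$$
As $L\to\infty$, the ratio $\langle a,b\rangle^2/\Gamma$ tends to zero. Hence $c_1\ge1$. ∎

## 6 Additional Related Work

Coordinating samples through shared darts goes back to Kleinberg and Tardos [16]. The $k$-sample of Algorithm 1 is the object computed by Christiani's DartMinHash [5]. Lemma 2 is a Poisson form of the rank-conditioning argument of [6, 9, 11]. Letting one side keep a list in order to match the other side's sample is related to the Poisson matching lemma of Li and Anantharam [18]. Drawing from a mixture of two distributions is the idea of multiple importance sampling [22].

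Using known norms to reduce variance is also classical, both for samples [20] and for random projections [15, 21]. For nearly parallel vectors, projections with stored norms have smaller asymptotic variance than the bound of Theorem 1, although they do not benefit from small overlap. Estimators that use entries present in only one sample were studied by Cohen and Kaplan [7]. Our contribution is to attain the exact inequality (7) with unbiased weights and lists of constant size.

Correlated Sampling [23] and Two-Level Sampling [3] also sample the tables of a join separately. We know of no guarantee of the form (3) for them. Random walks through a join are well studied when the estimator can access all tables [4, 19]. Theorem 7 needs only separately computed sketches. Its induction over the edges parallels the proof of the generalized Hölder inequality, of which $|Q|\le\prod_v\|R_v\|$ is a case; see [12].

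## 7 Conclusion

We subtracted $2\langle a,b\rangle^2$ from the variance bound of Daliri et al. while keeping its leading constant, which is asymptotically the best possible bound of this form for sampling. The resulting second-moment inequality can be nested without loss, and so gives an overlap-sensitive guarantee for every equi-join.

Three questions remain. We do not know whether the exponential dependence on $D$ in Theorem 7(b) is necessary. We also do not know whether all $t$ copies of a join sketch can be built in near-linear time. Finally, the constants have not been optimized, and the methods have not been evaluated experimentally.
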